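# Inverse optimal control for averaged cost per stage regulators with arbitrary state costs: minimax rates under measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) assumes that an observed expert minimizes some cost. We determine what this assumption is worth statistically when the cost has no parametric form and the measurements are noisy. The plant is a known nonlinear system with Gaussian process noise. The expert minimizes the long-run average of a quadratic control effort plus an unknown state cost, which need not be convex or even continuous. We construct a linear program that uses only $M$ unordered noisy measurements of the state. Up to logarithmic factors, it returns a feedback law with error $M^{-1/(4+2\theta)}$ and excess cost $M^{-1/(2+\theta)}$, where $\theta$ is the ratio of measurement noise variance to process noise variance. The exponents do not depend on the dimension, and in the worst case they cannot be improved, even with whole trajectories. If optimality is replaced by any finite degree of smoothness of the feedback law, no estimator can guarantee an error below a power of $1/\log M$.

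## 1. Introduction

A skilled agent is often easier to observe than to describe. Inverse Optimal Control (IOC), which goes back to Kalman (1964), models such an agent as an optimal controller and fits the objective to demonstrations. The fitted model is then used to predict or reproduce the behaviour. One could also fit the feedback law directly. A basic question is therefore what is gained by knowing that the expert is optimal.

Zhang and Ringh (2023) study IOC for the averaged cost per stage linear quadratic regulator with process and measurement noise. They show that the cost is in general not identifiable, and that a convex program nevertheless estimates the control gain consistently. They also suggest that exploiting optimality should be more efficient than identifying the closed loop directly. Notably, their estimator uses only equal-time moments. It never needs to know which measurement follows which.

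For nonlinear systems, convex IOC methods rest on occupation measures (Pauwels et al., 2016; Kamoutsi et al., 2024; Wang et al., 2025) or on a duality with optimal transport (Nakano, 2026). The closest work is Wang et al. (2026), which allows noisy measurements of states and controls. It proves consistency when the cost is a linear combination of finitely many known features. Schlaginhaufen and Kamgarpour (2026) obtain sharp rates for entropy-regularized problems, again for finitely many features, and from noise-free states and controls. We know of no earlier convergence rate for a nonparametric cost under measurement noise.

There is reason to expect such a rate to be very slow. Fitting a feedback law to noisy states is a regression with errors in the variables, and with Gaussian errors its minimax rate over smoothness classes is logarithmic (Fan and Truong, 1993). The rate is also logarithmic for monotone regression from unpaired noisy data (Rigollet and Weed, 2019).

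In this work, we show that optimality removes this obstruction without any model of the state cost. The contributions are as follows.

1. We show that the steady-state law of a single noisy measurement determines the optimal feedback law, whatever the state cost is.
2. We construct a linear program, with no tuning parameters, that attains the polynomial rates in the abstract (Theorem 3.5). It tolerates suboptimal experts. Variants cover finite discretization, transient data and, for linear plants, an unknown control weight.
3. We prove that both exponents are optimal, and that the rate is at best logarithmic when optimality is replaced by smoothness (Theorem 4.1). Optimality thus reduces the data needed for accuracy $\epsilon$ from exponential in a power of $1/\epsilon$ to polynomial in $1/\epsilon$.

Unlike Zhang and Ringh (2023), we require nondegenerate Gaussian process noise. Our logarithmic factors depend on the dimension.

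Section 2 formulates the problem and discusses identifiability. Section 3 constructs and analyzes the algorithm. Section 4 gives the lower bounds, and Section 5 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean or operator norm and $*$ for convolution. For a signed measure $\sigma$, $\|\sigma\|$ is the total mass of $|\sigma|$ and $\varphi_\sigma(\omega)=\int e^{i\omega^Tx}\,d\sigma$. The relation $X\lesssim Y$ means that $X\le(\log M)^CY$ for all $M\ge M_0$. Unless stated otherwise, constants such as $C$ and $M_0$ depend only on the plant, the noise laws and the numbers $\theta,\kappa$ introduced below. Throughout, $M$ is taken sufficiently large.

## 2. Problem formulation and identifiability discussions

The forward problem is

$$
\begin{aligned}
\min\quad&\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=1}^N\Big[\bar q(x_t)+\tfrac12|u_t|^2\Big]\\
\text{s.t.}\quad&x_{t+1}=f(x_t)+Bu_t+w_t,\qquad u_t\in\mathcal U,
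\end{aligned}\tag{1}
$$

with $x_t\in\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$. The measurements are $y_t=x_t+v_t$, and the controls are not observed. Fix $\kappa\ge1$. A function on $\mathbb R^n$ is called *tempered* if it is Borel and its norm is at most $\kappa(1+|x|)^\kappa$.

**Assumption 2.1 (System dynamics).** The set $\mathcal U$ is nonempty, closed and convex, $B$ has full column rank, and $f\in C^2$. There is a matrix function $G$ with $Df(x)G(x)=B$. The functions $f$, $Df$, $D^2f$ and $G$ are tempered.

For $f(x)=Ax$ with $A$ invertible, as in Zhang and Ringh (2023), one takes $G=A^{-1}B$.

**Assumption 2.2 (Noise).** The sequences $\{w_t\}$ and $\{v_t\}$ are I.I.D., and independent of each other and of the initial state. The law of $w_t$ is $\mathcal N(0,\Sigma_w)$ with $\Sigma_w\succ0$, and its density is denoted by $\gamma$. For some $\theta\ge0$, the characteristic function of $v_t$ satisfies

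$$
|\varphi_v(\omega)|\ge\kappa^{-1}\varphi_\gamma(\omega)^\theta\qquad\text{for all }\omega.\tag{2}
$$

For $v_t\sim\mathcal N(0,\Sigma_v)$, condition (2) means that $\Sigma_v\preceq\theta\Sigma_w$. The next assumption takes the place of the algebraic Riccati equation.

**Assumption 2.3 (Optimality equation).** The cost $\bar q$ is tempered. There are a number $\bar\lambda$ and tempered functions $\bar V$ and $\bar K$ such that

$$
\bar\lambda+\bar V(x)=\bar q(x)+\min_{u\in\mathcal U}H(x,u),\qquad H(x,u):=\tfrac12|u|^2+(\bar V*\gamma)\big(f(x)+Bu\big),\tag{3}
$$

and the minimum is attained at $u=\bar K(x)$.

Note that $H$ need not be convex in $u$, so $\bar K$ may be discontinuous. Put

$$
h(x)=\min_{u\in\mathcal U}H(x,u),\qquad a(x,u)=H(x,u)-h(x)\ge0 .
$$

For a probability law $\mu$ on $\mathbb R^n\times\mathcal U$, let $\rho_\mu$ be the law of $x$. Let $\rho_\mu^+$ be the law of $f(x)+Bu+w$, with $w\sim\gamma$ independent of $(x,u)$. Define

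$$
\mathcal E(\mu)=\tfrac12\int|u|^2\,d\mu,\qquad\mathcal A(\mu)=\int a\,d\mu,\qquad\varepsilon(\mu)=\int|u-\bar K(x)|\,d\mu .
$$

If $\mu$ has finite moments of all orders, then integrating (3) gives

$$
\mathcal A(\mu)=\mathcal E(\mu)+\int(\bar q-\bar V)\,d\rho_\mu+\int\bar V\,d\rho_\mu^+-\bar\lambda.\tag{4}
$$

We call $\mu$ *stationary* if $\rho_\mu=\rho_\mu^+$. A possibly randomized feedback law $K(du|x)$ is *admissible* if it is a conditional law of $u$ given $x$ under a stationary $\mu$ with finite moments of all orders.

Since $\gamma>0$, the closed loop then has $\rho_\mu$ as its only invariant law. After one step, the law of the state is absolutely continuous with respect to $\rho_\mu$. By the ergodic theorem and (4), the time-averaged cost converges almost surely to $\bar\lambda+\mathcal A(\mu)$ from every initial state. We therefore call $\mathcal R(K):=\mathcal A(\mu)$ the *excess cost* of $K$.

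**Assumption 2.4 (Steady state).** The expert uses an admissible feedback law and is observed under its stationary law $\bar\mu$. The state law $\bar\rho=\rho_{\bar\mu}$ satisfies $\int g\,d\bar\rho\le\kappa$, where $g(x)=\exp(|x|^{1/2})$.

We write $\delta=\mathcal A(\bar\mu)$ for the expert's own excess cost. The expert is *optimal* if it uses $\bar K$, and then $\delta=0$. The *prediction error* of a feedback law is

$$
\mathcal L(K)=\iint\min\{1,|u-\bar K(x)|\}\,K(du|x)\,\bar\rho(dx).
$$

If $K$ is a conditional law of $u$ given $x$ under $\mu$, then

$$
\mathcal L(K)\le\varepsilon(\mu)+\|\rho_\mu-\bar\rho\|.\tag{5}
$$

The following proposition shows that these assumptions hide no regularity requirement on the cost.

**Proposition 2.5.** *Let $f(x)=Ax$, $\mathcal U=\mathbb R^m$ and $\bar q(x)=\frac12x^TQx+q_0(x)$. Suppose that $(A,B)$ is controllable, $Q\succeq0$, $(A,Q)$ is observable, and $q_0$ is any bounded Borel function. Then Assumptions 2.3 and 2.4 hold for an optimal expert, with a $\kappa$ that depends on $q_0$ only through $\sup|q_0|$.*

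*Proof.* Let $P$ be the stabilizing Riccati solution for $Q$, let $K_0$ be its gain, and put $A_c=A+BK_0$. Choose a norm $|\cdot|_*$ in which $A_c$ has norm $r<1$, and measure Lipschitz constants in it. Define

$$
(\mathcal T\Phi)(x)=\min_e\big[\tfrac12e^T(I+B^TPB)e+\Phi(A_cx+Be)\big].
$$

Then $\operatorname{Lip}(\mathcal T\Phi)\le r\operatorname{Lip}(\Phi)$, and the minimizers satisfy $|e|\le C\operatorname{Lip}(\Phi)$.

Consider the bounded functions with Lipschitz constant at most $\operatorname{Lip}(\gamma*q_0)/(1-r)$. For $0<\beta<1$, the map $\Phi\mapsto\gamma*(q_0+\mathcal T(\beta\Phi))$ preserves this set and is a contraction in the supremum norm. Its fixed point satisfies $(1-\beta)|\Phi_\beta|\le\sup|q_0|$. Apply the Arzelà–Ascoli theorem to $\Phi_\beta-\Phi_\beta(0)$ as $\beta\uparrow1$. Dominated convergence yields a Lipschitz $\Phi$ and a number $\lambda$ with $\lambda+\Phi=\gamma*(q_0+\mathcal T\Phi)$.

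Completing the square in $e=u-K_0x$ now verifies (3) with

$$
\bar V=\tfrac12x^TPx+q_0+\mathcal T\Phi-\lambda,\qquad\bar\lambda=\lambda+\tfrac12\operatorname{tr}(P\Sigma_w),\qquad\bar K(x)=K_0x+e(x),
$$

where $e(x)$ is a bounded Borel selection of minimizers.

In closed loop, $|x_{t+1}|_*\le r|x_t|_*+C+|w_t|_*$. Hence $\mathbb E\exp|x_t|_*$ stays bounded when $x_1=0$. The chain $z_t=Ax_t+B\bar K(x_t)$ is Feller, because $z_{t+1}$ is a function of $z_t+w_t$. It has an invariant law by the Krylov–Bogoliubov theorem. Convolving this law with $\gamma$ gives $\bar\rho$, which inherits the moment bound. ∎

Since the minimum in (3) may be degenerate, a nearly optimal control can be far from $\bar K(x)$ at a given state. The next lemma shows that this cannot happen at many states. For related error bounds in optimal transport, see Li and Nochetto (2021) and, without regularity of the map, Cazelles et al. (2026) and Ruan (2026).

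**Lemma 2.6.** *Under Assumptions 2.1–2.3, there is a constant $c$ with the following property. For $L\ge2$ and $0<r\le1$, there is a continuous function $D:[-L,L]^n\to[0,L^c]$ with $\int D\,dx\le L^cr$ such that*

$$
|u-\bar K(x)|\le L^c\,\frac{a(x,u)}r+D(x)\tag{6}
$$

*whenever $x\in[-L,L]^n$, $u\in\mathcal U$ and $|u|\le L$.*

*Proof.* The function $\bar V*\gamma$ is smooth, with derivatives of polynomial growth. Hence the first two derivatives of $H$ have polynomial growth. All states and controls used below are bounded by a power of $L$. We can thus choose $\Lambda\ge1$, at most a power of $L$, that bounds these derivatives and $G$ at all such points. Since $h(x')-h(x)\le H(x',\bar K(x))-H(x,\bar K(x))$, the function $h$ is $\Lambda$-Lipschitz on $[-L-1,L+1]^n$.

We first compare state gradients. For a coordinate vector $e_j$ and controls $u',u''\in\{u,\bar K(x)\}$, Taylor's formula gives

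$$
\begin{aligned}
h(x+re_j)&\le h(x)+a(x,u')+r\,\partial_{x_j}H(x,u')+\Lambda r^2,\\
h(x-re_j)&\le h(x)+a(x,u'')-r\,\partial_{x_j}H(x,u'')+\Lambda r^2.
\end{aligned}
$$

Add these inequalities, for both orderings of $u$ and $\bar K(x)$. As $a(x,\bar K(x))=0$, we get

$$
r\,\big|\partial_{x_j}H(x,u)-\partial_{x_j}H(x,\bar K(x))\big|\le a(x,u)+S_j(x),\tag{7}
$$

where

$$
S_j(x)=2h(x)-h(x+re_j)-h(x-re_j)+2\Lambda r^2 .
$$

The choice $u'=u''=\bar K(x)$ shows that $S_j\ge0$, and the Lipschitz bound gives $S_j\le4\Lambda r$. Integrate the second difference of $h$ over $x_j\in[-L,L]$. What remains at each endpoint is a difference of integrals of $h$ over two adjacent intervals of length $r$, and this is at most $\Lambda r^2$. Therefore $\int S_j\,dx\le4\Lambda(2L)^nr^2$.

Next we recover the control from the state gradient. Assumption 2.1 gives $\nabla_uH=u+G^T\nabla_xH$. With $\Pi$ the projection onto $\mathcal U$, put

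$$
\tilde u=\Pi\big(u-\nabla_uH(x,u)\big)=\Pi\big(-G(x)^T\nabla_xH(x,u)\big).
$$

The projection inequality gives $|\tilde u-u|^2\le\nabla_uH(x,u)^T(u-\tilde u)$. Moving from $u$ to $u+(\tilde u-u)/(2\Lambda)\in\mathcal U$ therefore lowers $H$ by at least $|\tilde u-u|^2/(4\Lambda)$. It follows that

$$
|\tilde u-u|\le2\sqrt{\Lambda a(x,u)}\le\Lambda a(x,u)/r+r .
$$

The first of these inequalities, applied to the control $\bar K(x)$, shows that $\bar K(x)=\Pi(-G(x)^T\nabla_xH(x,\bar K(x)))$. Since $\Pi$ is nonexpansive, (7) yields

$$
|\tilde u-\bar K(x)|\le\frac\Lambda r\Big(na(x,u)+\sum_jS_j(x)\Big).
$$

This proves (6) with $D=r+(\Lambda/r)\sum_jS_j$. ∎

If $m<n$, the cost is in general not identifiable. Indeed, let $\psi$ be bounded, Borel and invariant under translations by the range of $B$. Then (3) remains true, with the same $\bar K$, for the pair $\bar V+\psi$ and $\bar q+\psi-(\psi*\gamma)\circ f$. This is the counterpart of the condition $B^T\Delta P=0$ of Zhang and Ringh (2023). The feedback law, however, is identifiable.

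**Proposition 2.7.** *Suppose that two optimal experts, with possibly different state costs, satisfy Assumptions 2.1–2.4 for the same plant and noise. If a single measurement $y_t$ has the same law for both, then their feedback laws agree almost everywhere.*

*Proof.* Mark the second expert with primes. Since $\varphi_v$ has no zeros, $\bar\rho=\bar\rho'$. By symmetry, assume that $\mathcal E(\bar\mu')\le\mathcal E(\bar\mu)$. Then (4) gives $\mathcal A(\bar\mu')\le\mathcal A(\bar\mu)=0$. As $\bar\rho$ has a positive density, $a(x,\bar K'(x))=0$ almost everywhere. Integrate (6) with $u=\bar K'(x)$ over a bounded set, with $L$ large enough, and let $r\to0$. ∎

This exchange argument is the one by which Hohenberg and Kohn (1964) showed that a ground-state density determines its potential. Our goal is a quantitative version.

**Problem 2.8.** Let Assumptions 2.1–2.4 hold, with $f$, $B$, $\mathcal U$ and the noise laws known. Given independent steady-state measurements $y^1,\dots,y^M$, find an admissible feedback law with small excess cost and small prediction error.

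## 3. IOC algorithm

### 3.1. Construction and empirical approximation

All stationary laws with state marginal $\bar\rho$ incur the same state cost. Whatever $\bar q$ is, an optimal expert therefore spends the least control effort among them. We imitate this property, replacing the unknown marginal by finitely many empirical Fourier coefficients. Set

$$
\eta=\frac{\log M}{\sqrt M},\qquad L=(\log M)^3,\qquad\Omega_M=\Big\{\omega\in\frac\pi L\mathbb Z^n:\ |\omega|\le\log M\Big\}.
$$

A law $\rho$ *fits the data* if, for every $\omega\in\Omega_M$, the real and imaginary parts of

$$
\varphi_v(\omega)\varphi_\rho(\omega)-\frac1M\sum_{j=1}^Me^{i\omega^Ty^j}\tag{8}
$$

are at most $\eta$ in absolute value. The estimator is the following linear program over probability laws on $\mathbb R^n\times\mathcal U$:

$$
\min_\mu\ \ \mathcal E(\mu)+\eta\int g\,d\rho_\mu\qquad\text{s.t.}\qquad\rho_\mu=\rho_\mu^+,\quad\rho_\mu\text{ fits the data}.\tag{9}
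$$

Given a solution $\mu_M^\star$, the estimate $K_M^\star$ is its conditional law of $u$ given $x$. The data enter through only $O((\log M)^{4n})$ linear inequalities. The term with $g$ controls the tails. Neither $\kappa$ nor $\delta$ needs to be known.

The ingredients of (9) are classical: the linear programming form of averaged cost control (Manne, 1960), feature matching (Abbeel and Ng, 2004; Syed et al., 2008), and the maintenance of a state distribution with least effort (Chen et al., 2016). What has to be shown is that a few features suffice for all costs at once, and at the optimal rate.

### 3.2. Statistical analysis

**Lemma 3.1.** *With probability at least $1-M^{-2}$, the law $\bar\rho$ fits the data with tolerance $\eta/2$ in place of $\eta$.*

*Proof.* For $\rho=\bar\rho$, the real and imaginary parts of (8) are deviations of averages of independent variables in $[-1,1]$ from their means. Hoeffding's inequality bounds the failure probability by $4|\Omega_M|\exp(-(\log M)^2/8)$. ∎

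Define

$$
\mathcal Z=\{(x,u)\in[-L,L]^n\times\mathcal U:\ |u|\le L^{\kappa+1}\}.
$$

We call a law $\mu$, which may depend on $M$, *localized* if

$$
\rho_\mu^+\big(\mathbb R^n\setminus[-L,L]^n\big)\lesssim\eta\qquad\text{and}\qquad\int_{\mathcal Z^c}(1+|x|+|u|)^k\,d\mu\lesssim\frac1M
$$

for each fixed $k$, with constants that may depend on $k$.

**Lemma 3.2.** *If $\int g\,d\rho_\mu\le M$ and $\int g\,d\rho_\mu^+\le M$, then $\mu$ is localized.*

*Proof.* The first condition follows from Markov's inequality, since $\sqrt L=(\log M)^{3/2}$. Put $z=f(x)+Bu$ and $s=\max\{|x|,|z|\}$. By symmetry of $w$, we have $|z+w|\ge|z|$ with conditional probability at least $1/2$. Thus $\int e^{\sqrt s}\,d\mu\le3M$.

Since $B$ has full column rank, $|u|\le C(1+s)^\kappa$, and so $\mathcal Z^c\subseteq\{s>L\}$. For every fixed $k$,

$$
\int_{s>L}(1+s)^k\,d\mu\le3M\sup_{s>L}(1+s)^ke^{-\sqrt s}\lesssim\frac1M.\qquad∎
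$$

The next lemma links the excess cost, the control error and the error in the state law. Each is bounded in terms of another, so the three estimates form a cycle.

**Lemma 3.3.** *Let Assumptions 2.1–2.3 hold, and let $\mu,\mu'$ be localized. Put $d=\|\rho_\mu-\rho_{\mu'}\|$, $\sigma=\rho_\mu^+-\rho_{\mu'}^+$ and $d^+=\|\sigma\|$.*

*(a) We have $\big|\mathcal A(\mu)-\mathcal A(\mu')-\mathcal E(\mu)+\mathcal E(\mu')\big|\lesssim d+d^++\eta$.*

*(b) If $\|\rho_\mu-\nu*\gamma\|\lesssim\eta$ for some probability law $\nu$, then $\varepsilon(\mu)\lesssim(\mathcal A(\mu)+\eta)^{1/2}$.*

*(c) If $|\varphi_v\varphi_\sigma|\lesssim\eta$ on $\Omega_M$, then*

$$
d^+\lesssim J^{\frac\theta{1+\theta}}\,\eta^{\frac1{1+\theta}}+\eta,\qquad J:=\min\{1,\ \varepsilon(\mu)+\varepsilon(\mu')+d\}.
$$

*Proof.* (a) Choose a power $L'\ge L$ of $L$ such that $|x|$ and $|f(x)+Bu|$ are at most $L'/2$ on $\mathcal Z$. A current or next state of norm above $L'$ requires $(x,u)\notin\mathcal Z$ or $|w|>L'/2$. Such states therefore contribute $\lesssim1/M$ to the integrals of $\bar q$ and $\bar V$ in (4). On the ball of radius $L'$, we have $|\bar q|+|\bar V|\lesssim1$. Subtracting the identities (4) for $\mu$ and $\mu'$ proves (a).

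(b) Apply Lemma 2.6 with $L^{\kappa+1}$ in place of $L$, and extend $D$ by zero. The density of $\nu*\gamma$ is at most $\gamma(0)$, so

$$
\int D\,d\rho_\mu\le\gamma(0)\int D\,dx+\|\rho_\mu-\nu*\gamma\|\sup D\lesssim r+\eta .
$$

The set $\mathcal Z^c$ contributes $\lesssim1/M$ to $\varepsilon(\mu)$. Hence $\varepsilon(\mu)\lesssim\mathcal A(\mu)/r+r+\eta$. If $\mathcal A(\mu)+\eta\le1$, take $r=(\mathcal A(\mu)+\eta)^{1/2}$. Otherwise use $\varepsilon(\mu)\lesssim1$, which holds by localization.

(c) Let $\nu,\nu'$ be the laws of $f(x)+Bu$ under $\mu,\mu'$, so that $\varphi_\sigma=\varphi_\gamma(\varphi_\nu-\varphi_{\nu'})$. Replacing $u$ by $\bar K(x)$ changes $\varphi_\nu(\omega)$ by at most $|\omega||B|\varepsilon(\mu)$, and likewise for $\nu'$. After this replacement, the same function of $x$, of modulus one, is integrated against $\rho_\mu$ and $\rho_{\mu'}$. The two integrals differ by at most $d$. Also, $|\varphi_\nu-\varphi_{\nu'}|\le2$.

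This proves the first of the following bounds on $\Omega_M$. The second follows from the hypothesis and (2):

$$
|\varphi_\sigma|\lesssim\varphi_\gamma J,\qquad\varphi_\gamma^\theta|\varphi_\sigma|\lesssim\eta .
$$

Together they give

$$
|\varphi_\sigma|^{1+\theta}\lesssim J^\theta\varphi_\gamma^\theta|\varphi_\sigma|\lesssim J^\theta\eta\qquad\text{on }\Omega_M.\tag{10}
$$

Now periodize the density of $\sigma$ with period $2L$ in each coordinate. The Fourier coefficients of the result are $(2L)^{-n}\varphi_\sigma(-\omega)$, for $\omega\in(\pi/L)\mathbb Z^n$. Its $L^1$ norm on the cube is thus at most $\sum_\omega|\varphi_\sigma(\omega)|$. Consequently,

$$
\|\sigma\|\le\sum_{\omega\in(\pi/L)\mathbb Z^n}|\varphi_\sigma(\omega)|+2|\sigma|\big(\mathbb R^n\setminus[-L,L]^n\big).
$$

The last term is $\lesssim\eta$ by localization. Since $|\varphi_\sigma|\le2\varphi_\gamma$, the frequencies with $|\omega|>\log M$ contribute at most $CL^ne^{-c(\log M)^2}\lesssim\eta$. The remaining $|\Omega_M|\lesssim1$ terms are bounded by (10). ∎

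Part (c) with $J$ replaced by $1$ is the familiar polynomial rate for deconvolving a supersmooth density (cf. Butucea and Tsybakov, 2008). It would give only the excess cost $M^{-1/(2+2\theta)}$. The sharp exponent comes from closing the cycle. Write

$$
b=\frac\theta{2+2\theta}<\frac12 .
$$

**Lemma 3.4.** *Let Assumptions 2.1–2.4 hold, and let $\mu$ be localized. Suppose that $\rho_\mu$ and $\bar\rho$ both fit the data, that $\|\rho_\mu-\rho_\mu^+\|\lesssim\eta$, and that $\mathcal E(\mu)-\mathcal E(\bar\mu)\lesssim\eta$. Then*

$$
\mathcal A(\mu)+\varepsilon(\mu)^2+\|\rho_\mu-\bar\rho\|\lesssim\delta+\eta^{2/(2+\theta)}.
$$

*Proof.* The law $\bar\mu$ is localized by Lemma 3.2. Apply Lemma 3.3 with $\mu'=\bar\mu$. The hypotheses of (b) and (c) hold, and $|d-d^+|\lesssim\eta$. Put $s=\delta+d+\eta$.

Part (a) gives $\mathcal A(\mu)\lesssim s$. Part (b), applied to both laws, gives $\varepsilon(\mu)+\varepsilon(\bar\mu)\lesssim\sqrt s$. Since $d\le2$, we also have $d\le\sqrt{2s}$. Thus $J\lesssim\sqrt s$, and part (c) gives

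$$
s\lesssim\delta+\eta+s^b\,\eta^{1/(1+\theta)} .
$$

So either $s\lesssim\delta+\eta$ or $s^{1-b}\lesssim\eta^{1/(1+\theta)}$. Since $(1-b)(1+\theta)=(2+\theta)/2$, both cases give $s\lesssim\delta+\eta^{2/(2+\theta)}$. ∎

We can now state the main result.

**Theorem 3.5 (Rate of convergence).** *Let Assumptions 2.1–2.4 hold. With probability at least $1-1/M$, problem (9) has a solution, and every solution gives an admissible feedback law with*

$$
\mathcal R(K_M^\star)\lesssim\delta+M^{-\frac1{2+\theta}},\qquad\mathcal L(K_M^\star)\lesssim\sqrt\delta+M^{-\frac1{4+2\theta}}.\tag{11}
$$

*Moreover, $K_M^\star$ is optimal among admissible laws for a state cost $q_M^\star$, which is the sum of $\eta g$ and a real trigonometric polynomial with frequencies in $\Omega_M$.*

*Proof.* Work on the event of Lemma 3.1, where $\bar\mu$ is feasible. The objective is weakly lower semicontinuous and has tight sublevel sets, and the constraints are weakly closed. Hence a solution $\mu_M^\star$ exists. Comparing it with $\bar\mu$ gives

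$$
\mathcal E(\mu_M^\star)\le\mathcal E(\bar\mu)+\kappa\eta,\qquad\int g\,d\rho_{\mu_M^\star}\le\frac{\mathcal E(\bar\mu)}\eta+\kappa\le M,
$$

where we used $\mathcal E(\bar\mu)\lesssim1$. By Lemma 3.2, $\mu_M^\star$ is localized, and in particular all its moments are finite. Lemma 3.4 and (5) now give (11).

Finally, $\bar\mu$ satisfies the finitely many data inequalities strictly. By Slater's theorem, these have Lagrange multipliers relative to the convex set of stationary laws with finite objective. Up to a constant, the Lagrangian is $\mathcal E(\mu)+\int q_M^\star\,d\rho_\mu$ with $q_M^\star$ of the stated form, and $\mu_M^\star$ minimizes it. ∎

Independence of the measurements was used only in Lemma 3.1. Suppose instead that they come from one stationary trajectory with summable strong mixing coefficients. Then each average in (8) has variance $O(1/M)$. With $\eta=M^{-1/2}(\log M)^{2n+1}$, Chebyshev's inequality and the same proof give (11) with probability $1-O((\log M)^{-2})$.

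### 3.3. Discretization, transient data and unknown control weight

We first reduce (9) to a linear program whose size is polynomial in $M$ for fixed dimensions. Here $\kappa$ is taken as known. Partition $[-L,L]^n$ into equal cubes $C_i$ of diameter of order $1/M$. Let $\{u_j\}$ be a maximal $1/M$-separated subset of $\{u\in\mathcal U:|u|\le L^{\kappa+1}\}$. Consider mixtures $\mu$ of the laws under which $x$ is uniform on $C_i$ and $u=u_j$. Over these mixtures, solve

$$
\min\ \mathcal E(\mu)\qquad\text{s.t.}\qquad\sum_i|\rho_\mu(C_i)-\rho_\mu^+(C_i)|\le\eta,\quad\rho_\mu\text{ fits the data}.\tag{12}
$$

This program has $\lesssim M^{n+m}$ variables and constraints.

**Corollary 3.6.** *Under Assumptions 2.1–2.4, with probability at least $1-1/M$, problem (12) is feasible and its solutions satisfy the bound on $\mathcal L$ in (11), however the feedback law is extended outside $[-L,L]^n$.*

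*Proof.* Round $\bar\mu$ as follows. On $\mathcal Z$, redraw $x$ uniformly in its cell and move $u$ to a nearest $u_j$. Assign the mass of $\mathcal Z^c$ to any one cell and control. This changes the effort and the coefficients (8) by $\lesssim1/M$. It also changes the vector of cell masses and the next-state law by $\lesssim1/M$ in total variation. On the event of Lemma 3.1, the rounded law is therefore feasible, and any solution satisfies $\mathcal E(\mu)-\mathcal E(\bar\mu)\lesssim1/M$.

For a feasible $\mu$, the law $\rho_\mu^+$ has mass at most $\eta$ outside the cube, so $\mu$ is localized. The gradient of the density of $\rho_\mu^+$ has $L^1$ norm at most $\int|\nabla\gamma|$. By Poincaré's inequality, this density differs from its cell averages by $O(1/M)$ in $L^1$ on the cube. Hence $\|\rho_\mu-\rho_\mu^+\|\lesssim\eta$, and Lemma 3.4 and (5) apply. ∎

Next, consider the data model of Zhang and Ringh (2023), namely $M$ independent trials of a fixed length $N$ from an unknown initial law. Let $N\ge3$, and put $\eta_t=\eta^{2(1-b^{t-1})/(2+\theta)}$ for $t\ge2$. Then

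$$
\eta_2=\eta^{1/(1+\theta)},\qquad\eta_{t+1}=\eta_t^b\,\eta^{1/(1+\theta)},\qquad\eta\le\eta_{t+1}\le\eta_t .
$$

Consider laws $\mu_1,\dots,\mu_{N-1}$ linked by $\rho_t=\rho_{\mu_t}$ and $\rho_{t+1}=\rho_{\mu_t}^+$, and solve

$$
\min\ \sum_{t=2}^{N-1}\frac{\mathcal E(\mu_t)}{\eta_t}+\sum_{t=1}^N\int g\,d\rho_t\qquad\text{s.t.}\qquad\text{each }\rho_t\text{ fits the data of time }t.\tag{13}
$$

The weights emphasize the later times, at which the state law can be estimated more accurately.

**Corollary 3.7.** *Let Assumptions 2.1–2.3 hold. Suppose that the expert uses $\bar K$ and that its state laws satisfy $\int g\,d\bar\rho_t\le\kappa$ for $t\le N$. With probability at least $1-1/M$, problem (13) has a solution, and the feedback law given by $\mu_{N-1}$ satisfies*

$$
\mathcal L\lesssim M^{-(1-b^{N-2})/(4+2\theta)} .
$$

*Here $\mathcal L$ is computed under $\bar\rho_{N-1}$, and the constants may depend on $N$.*

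*Proof.* Apply Lemma 3.1 at each time, so that the expert's laws are feasible. Their objective value is $\lesssim1/\eta$, and hence at most $M$. Lemma 3.2 and its proof give localization and tightness on this sublevel set, so a solution exists.

Put $d_t=\|\rho_t-\bar\rho_t\|$ and $Z=1+\sum_{t=2}^Nd_t/\eta_t$. Comparing objective values and using Lemma 3.3(a) gives

$$
\sum_{t=2}^{N-1}\frac{\mathcal A(\mu_t)}{\eta_t}\lesssim1+\sum_{t=2}^{N-1}\frac{d_t+d_{t+1}+\eta}{\eta_t}\lesssim Z .
$$

For $2\le t\le N-1$, part (b) then gives $\varepsilon(\mu_t)+d_t\lesssim(Z\eta_t)^{1/2}$, and part (c) gives $d_{t+1}\lesssim Z^b\eta_{t+1}$. Part (c) with $J\le1$ gives $d_2\lesssim\eta_2$. Summing, we obtain $Z\lesssim Z^b$, so $Z\lesssim1$. The claim follows from (5) at time $N-1$. ∎

Since $b<1/2$, the exponent is within a fraction $2^{2-N}$ of the steady-state one.

Finally, the control weight need not be known if the plant is linear. Let $f(x)=Ax$, and replace $|u|^2$ in (1) and (3) by $u^T\bar Ru$, where $\bar R$ is unknown and $\kappa^{-1}I\preceq\bar R\preceq\kappa I$. Suppose that $v_t$ has mean zero, covariance $\Sigma_v$ and finite fourth moments. Suppose also that each $y^j$ comes with the next measurement $y_+^j$. With $B^\dagger$ a left inverse of $B$, put

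$$
S_M=B^\dagger\Big[\frac1M\sum_j(y_+^j-Ay^j)(y_+^j-Ay^j)^T-\Sigma_w-\Sigma_v-A\Sigma_vA^T\Big](B^\dagger)^T .
$$

**Corollary 3.8.** *In this setting, add to (9) the constraint that all entries of $\int uu^T\,d\mu-S_M$ are at most $\eta$ in absolute value. Under Assumptions 2.1–2.4, the bounds (11) then hold with probability $1-O((\log M)^{-2})$.*

*Proof.* We have $y_{t+1}-Ay_t=Bu_t+w_t+v_{t+1}-Av_t$, with independent terms. Thus $S_M$ is unbiased for $\int uu^T\,d\bar\mu$, and its entries have variance $O(1/M)$. By Chebyshev's inequality and Lemma 3.1, $\bar\mu$ is feasible with the stated probability.

The new constraint is closed on sublevel sets of the objective, by the moment bounds in the proof of Lemma 3.2. As before, a solution $\mu$ exists and satisfies $\int g\,d\rho_\mu\le M$. The new constraint gives $|\int u^T\bar Ru\,d(\mu-\bar\mu)|\le C\eta$. Now apply Lemmas 3.2 and 3.4 with $\bar R^{1/2}u$ as the control variable. ∎

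## 4. Lower bounds

In this section $\theta>0$, $\Sigma_w=I$, $v_t\sim\mathcal N(0,\theta I)$ and $\mathcal U=\mathbb R$. The estimator may observe any fixed collection of independent steady-state trajectories with $M$ measurements in total. This includes unordered samples as well as one long trajectory.

We call an error level *unavoidable* over a class of experts if, for all large $M$, every estimator incurs at least that error with probability at least $1/3$ for some expert in the class. When the error is the excess cost, estimators are required to return admissible laws.

**Theorem 4.1 (Optimality of the rates).**

*(i) There are a polynomial plant with $n=4$ and a constant $\kappa$ with the following property. Over the optimal experts that satisfy Assumptions 2.1–2.4 and have $0\le\bar q\le2$, each of the levels*

$$
\mathcal R=M^{-\frac1{2+\theta}-o(1)}\qquad\text{and}\qquad\mathcal L=M^{-\frac1{4+2\theta}-o(1)}
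$$

*is unavoidable.*

*(ii) For every $\theta'\in(0,\theta)$, the same holds for a linear plant, with $\theta'$ in place of $\theta$ in the exponents.*

*(iii) Take any of the plants in (ii) and any integer $k\ge1$. Over the experts whose feedback law has all derivatives of orders $0,\dots,k$ bounded by one, the level $\mathcal L=c(\log M)^{-k/2}$ is unavoidable for some $c>0$.*

The proof uses the two-point method (Tsybakov, 2009, Ch. 2). The two feedback laws are periodic and differ by a shift of half a period. This cancels all even harmonics, including the low-frequency terms that the nonlinearity would otherwise make visible. Put $\sigma^2=1+\theta$.

**Lemma 4.2.** *Let $p\sim\mathcal N(p_0,s)$ with $s\ge\theta/(1+\theta)$, and let $\xi\sim\mathcal N(0,\sigma^2)$ be independent of $p$. Let $e_+$ be smooth with period $2\pi/\omega$, where $\omega\ge1$, and let $|e_+|\le\alpha\le1$. Put $e_-(p)=e_+(p+\pi/\omega)$. Then the densities $P_\pm$ of $p+e_\pm(p)+\xi$ satisfy*

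$$
\mathrm{KL}(P_+\|P_-)\le C\alpha^2\omega^2e^{-\tau\omega^2},\qquad\tau=\frac{s\sigma^2}{s+\sigma^2},
$$

*where $\mathrm{KL}$ is the Kullback–Leibler divergence and $C$ depends only on $\theta$.*

*Proof.* Let $\phi_s$ denote the $\mathcal N(0,s)$ density. For $j\in\mathbb Z$, Gaussian conditioning gives

$$
\begin{aligned}
\Gamma_j(y)&:=\int\phi_s(p-p_0)\,\phi_{\sigma^2}(y-p)\,e^{ij\omega p}\,dp\\
&=\phi_{s+\sigma^2}(y-p_0)\exp\Big(ij\omega\,\frac{sy+\sigma^2p_0}{s+\sigma^2}-\frac{\tau j^2\omega^2}2\Big).
\end{aligned}
$$

Expand $t\mapsto\phi_{\sigma^2}(y-p-e_+(t))$ in a Fourier series, which converges uniformly in $p$ and $t$. Evaluate it at $t=p$ and at $t=p+\pi/\omega$, and integrate against the law of $p$. Writing $\langle\cdot\rangle$ for the average over one period in $t$, we get

$$
P_+(y)-P_-(y)=2\sum_{j\text{ odd}}\Big\langle e^{-ij\omega t}\big[\Gamma_j(y-e_+(t))-\Gamma_j(y)\big]\Big\rangle .
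$$

The subtracted term has no effect, since $\langle e^{-ij\omega t}\rangle=0$.

Let $\zeta=|y-p_0|/\sqrt{s+\sigma^2}$. For $|e|\le1$, the formula for $\Gamma_j$ gives

$$
|\Gamma_j'(y-e)|\le(1+\zeta+|j|\omega)\,e^\zeta\,\Gamma_0(y)\,e^{-\tau j^2\omega^2/2}.
$$

As $\tau\omega^2$ is bounded away from zero, summing over odd $j$ yields

$$
|P_+(y)-P_-(y)|\le C\alpha\omega\,e^{-\tau\omega^2/2}\,e^{2\zeta}\,\Gamma_0(y).
$$

For a lower bound on $P_-$, note that for $|e|\le1$,

$$
\phi_{\sigma^2}(y-p-e)\ge\phi_{\sigma^2}(y-p)\exp\big(-|y-p|/\sigma^2-1/2\big).
$$

The conditional mean of $|y-p|$ given $p+\xi=y$ is at most $\sigma^2\zeta+\sigma$. Jensen's inequality therefore gives $P_-(y)\ge e^{-\zeta-2}\Gamma_0(y)$. Hence

$$
\mathrm{KL}(P_+\|P_-)\le\int\frac{(P_+-P_-)^2}{P_-}\,dy\le C\alpha^2\omega^2e^{-\tau\omega^2}\int e^{5\zeta}\,\Gamma_0\,dy,
$$

and the last integral is an absolute constant. ∎

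*Proof of Theorem 4.1.* Write $x=(x^{(1)},\dots,x^{(4)})$ and take

$$
f(x)=\big(0,\ 0,\ p,\ T(x^{(1)})\big)^T,\qquad p:=\beta(x^{(1)})\,x^{(2)},\qquad B=(0,0,1,0)^T,
$$

where $\beta\ge1$ and $T$ are polynomials. Assumption 2.1 holds with $G=(0,1/\beta,0,0)^T$. For (i), we use $\beta(t)=1+t^2$ and $T(t)=t^3$. For (ii) and (iii), we use a constant $\beta$ and $T=0$.

*Step 1: information in the data.* Suppose that two feedback laws $K_\pm$ depend only on $(x^{(1)},x^{(2)})$. Suppose also that, for each fixed $x^{(1)}$, they form a pair $e_\pm(p)$ as in Lemma 4.2, with amplitude bound $\alpha(x^{(1)})$.

In steady state, $x_{t+1}$ is then a function of $w_t$ and $w_{t-1}$ of at most cubic growth. So Assumption 2.4 holds with a fixed $\kappa$. The pair $(x^{(1)},x^{(2)})$ is standard normal and independent of $(x^{(3)},x^{(4)})$. Below, $\mathbb E$ denotes expectation over this standard normal pair.

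Give the estimator additional information, namely $x_t^{(1)}$ and $y_t^{(2)}$ at all observed times and at the time preceding each trajectory. These variables, together with the measured $y_t^{(1)}$ and $y_t^{(4)}$, have the same joint law under $K_+$ and $K_-$. Conditionally on them, the remaining measurements

$$
y_{t+1}^{(3)}=p_t+e_\pm(p_t)+w_t^{(3)}+v_{t+1}^{(3)}
$$

are independent, and $p_t$ is Gaussian with variance $s=\beta(x_t^{(1)})^2\,\theta/(1+\theta)$. By Lemma 4.2, the divergence between the two laws of the data is at most

$$
CM\omega^2\,\mathbb E\big[\alpha^2e^{-\tau\omega^2}\big].\tag{14}
$$

If (14) tends to zero, Pinsker's inequality shows that a level $\Delta$ is unavoidable whenever the two errors of every feedback law sum to at least $2\Delta$.

If $\sup\alpha\to0$, the two stationary laws of $(x^{(3)},x^{(4)})$ are $o(1)$ apart in total variation. Their common part then has mass at least $1/2$. By the triangle inequality, every $K$ satisfies

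$$
\mathcal L_+(K)+\mathcal L_-(K)\ge\tfrac12\,\mathbb E|K_+-K_-|.\tag{15}
$$

*Step 2: two optimal experts.* For large $\omega$, let

$$
q_\pm(x)=1\mp\chi(x^{(4)})\cos(\omega x^{(3)}),
$$

where $\chi$ is the indicator function of $(\omega^2,\infty)$ in case (i), and $\chi=1$ in case (ii). Put

$$
\alpha(x^{(1)})=\omega e^{-\omega^2/2}\,(\chi*\phi_1)\big(T(x^{(1)})\big)
$$

and

$$
m_\pm(x^{(1)},x^{(2)})=\min_u\Big[\frac{u^2}2\mp\frac\alpha\omega\cos\big(\omega(p+u)\big)\Big].\tag{16}
$$

The first two coordinates of $f(x)+Bu$ vanish. Hence (3) holds with $\bar V=q_\pm+m_\pm$ and $\bar\lambda=1+\mathbb E\,m_\pm$, and $H$ is the bracket in (16) plus a constant.

For large $\omega$ we have $\alpha\omega\le1/4$, so the bracket has second derivative at least $1/2$ in $u$. Its unique minimizer $K_\pm=e_\pm(p)$ solves

$$
e_\pm=\mp\alpha\sin\big(\omega(p+e_\pm)\big).\tag{17}
$$

By uniqueness and the implicit function theorem, $e_\pm$ is a pair as in Lemma 4.2. The costs, value functions and feedback laws are bounded uniformly in $\omega$, so Assumption 2.3 holds with a fixed $\kappa$.

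Strong convexity gives $a_\pm(x,u)\ge|u-K_\pm(x)|^2/4$. Under every admissible $K$, the pair $(x^{(1)},x^{(2)})$ is standard normal. Therefore

$$
\mathcal R_+(K)+\mathcal R_-(K)\ge\tfrac18\,\mathbb E|K_+-K_-|^2.\tag{18}
$$

From (17), $|e_\pm\pm\alpha\sin(\omega p)|\le\alpha^2\omega\le\alpha/4$. Thus $|K_+-K_-|\ge\alpha/2$ whenever $|\sin(\omega p)|\ge1/2$. Given $x^{(1)}$, the variable $\omega p$ is Gaussian with variance at least $\omega^2$. So for large $\omega$, this event has conditional probability at least $1/2$, and

$$
\mathbb E|K_+-K_-|\ge\tfrac14\,\mathbb E\alpha .
$$

By (15) and (18), the levels $\mathcal L=c\,\mathbb E\alpha$ and $\mathcal R=c\,(\mathbb E\alpha)^2$ are unavoidable if (14) tends to zero.

*Step 3: choice of frequency.* Consider (i). If $(x^{(1)})^3\le\omega^2/2$, then $(\chi*\phi_1)(T)\le e^{-\omega^4/8}$. Otherwise $s\ge c\,\omega^{8/3}$, and $\tau\ge\sigma^2-\sigma^4/s$ gives $\tau\omega^2\ge\sigma^2\omega^2-C$. Combining the two cases, (14) is at most $CM\omega^4e^{-(2+\theta)\omega^2}$. This tends to zero for

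$$
\omega^2=\frac{\log M+3\log\log M}{2+\theta}.
$$

The event $(x^{(1)})^3\ge\omega^2$ has probability $\exp(-O(\omega^{4/3}))=M^{-o(1)}$, and on it $(\chi*\phi_1)(T)\ge1/2$. Hence $\mathbb E\alpha\ge M^{-1/(4+2\theta)-o(1)}$, which proves (i).

In (ii), both $\alpha=\omega e^{-\omega^2/2}$ and $\tau$ are constant in $x^{(1)}$. Take $\omega^2=(\log M+3\log\log M)/(1+\tau)$. Then (14) tends to zero, and $\alpha=M^{-1/(2+2\tau)-o(1)}$. Since $\tau\uparrow1+\theta$ as $\beta\to\infty$, we can fix $\beta$ with $\tau\ge1+\theta'$. This proves (ii).

*Step 4: experts that are only smooth.* For (iii), take

$$
K_\pm=\pm\alpha\sin(\omega p),\qquad\alpha=(\beta\omega)^{-k},\qquad\omega^2=\frac{2\log M}\tau .
$$

All derivatives of orders $0,\dots,k$ are bounded by one, and (14) tends to zero. Moreover, $\mathbb E|K_+-K_-|\ge\alpha/2\ge c(\log M)^{-k/2}$. The claim follows from (15). ∎

## 5. Conclusions

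We have shown that an optimal feedback law can be learned at a polynomial rate from unordered noisy measurements of the state, with no model of the state cost. The minimax exponents are $1/(4+2\theta)$ for prediction and $1/(2+\theta)$ for excess cost, and a linear program attains both. On the linear plants of Theorem 4.1, reaching prediction error $\epsilon$ takes $\epsilon^{-(4+2\theta)}$ measurements, up to logarithmic factors, if the expert is known to be optimal. It takes at least $\exp(c\,\epsilon^{-2/k})$ measurements if the feedback law is only known to be of class $C^k$. This gives a precise sense in which the advantage anticipated by Zhang and Ringh (2023) is exponential.

Several questions remain. The lower bounds concern the worst plant, and the plants used contain uncontrolled disturbance states, so particular plants may allow faster rates. We have not optimized the logarithmic factors, and (12) is large even in moderate dimension. It would also be useful to treat degenerate process noise and an unknown law of the measurement noise.
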